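\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Wd}{\mathcal{W}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\bias}{\mathcal{B}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ds}{\delta_{\mathrm{stat}}}
\newcommand{\dc}{\delta_{\mathrm{comp}}}
\newcommand{\nE}{\mathsf{e}}
\newcommand{\nV}{\mathsf{v}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Decorated graphon estimation in polynomial time: the statistical--computational gap closes in dimension four}
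\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the computational cost of estimating a decorated graphon, the function that gives the law of each edge attribute in a large exchangeable network. For binary edges, minimax estimation is widely believed to be intractable. We show that richer edges can remove this obstruction. For dense graphs with decorations in $[0,1]^d$ whose laws have bounded densities and are $\alpha$-H\"older in quadratic Wasserstein distance, a semidefinite estimator attains the minimax Wasserstein-1 rate $n^{-2\alpha/(2+\alpha d)}$ in polynomial time: up to a constant when $d\ge5$, and up to logarithms when $d=4$. Revealing the latent positions would not improve this rate. For every dimension, every $\alpha\in(0,1]$ and every average degree of order at least one, we prove a low-degree lower bound that matches the estimator up to logarithms. For Lipschitz graphons, the resulting gap is present in dense graphs exactly when $d\le3$, and in polynomially sparse graphs for all $d$. For scalar weights, the estimator improves on the rate of Dufour and Olhede without any density assumption.
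\end{abstract}

\noindent\textbf{Keywords:} Decorated graph, graphon, Wasserstein distance, semidefinite programming, low-degree polynomials, multiplex network.

\section{Introduction}

An edge of a modern network often carries several measurements, such as the intensities of different kinds of contact between two people. Decorated graphons \cite{LS,ADW} model such data by attaching a probability distribution to each pair of latent positions. Dufour and Olhede \cite{DO} gave the first nonparametric estimator of these distributions, with Wasserstein rate $n^{-2\alpha/(4\alpha+3)}$ for scalar weights. Their guarantees concern the global optimum of an NP-hard least-squares problem. They leave open the design of efficient algorithms, the sparse regime, and the question of whether their rate for edge densities reflects a real barrier.

The binary theory gives reason for pessimism. In root mean square error, the minimax rate for Lipschitz graphons is $n^{-1/2}$ up to logarithms \cite{GLZ,KTV}, whereas singular value thresholding attains $n^{-1/3}$ \cite{Ch,Xu}. Luo and Gao \cite{LG} proved that low-degree polynomials cannot reach the minimax rate. Decorated graphs contain binary ones, so this obstruction persists. The relevant question is whether it still determines the rate once a whole distribution must be learned on each edge, and whether learning that distribution creates obstructions of its own.

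Several lines of work bear on this question. Later estimators for temporal decorations \cite{DO2}, and those based on Gromov--Wasserstein relaxations \cite{DNS}, are analyzed at global optima of nonconvex objectives. Spectral inference of edge label distributions was studied in \cite{XML}. In block models with $L$ independent layers, efficient community recovery gains only a factor $\sqrt L$ from the layers \cite{LL,LZZ}. Even, Giraud and Verzelen \cite{EGV} locate the analogous barrier for Gaussian clustering with many groups. These are the closest antecedents of our finite-label bounds. When the latent positions are observed, our problem becomes conditional distribution estimation, whose Wasserstein rates are known \cite{BCJ,PMK}. To our knowledge, no earlier result says whether those rates can be reached efficiently when the positions are hidden.

\subsection{Summary of contributions}

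\begin{itemize}
\item A Critical Dimension: We construct a polynomial-time estimator that is minimax optimal for dense graphs with decorations of dimension $d\ge4$, with no logarithmic loss when $d\ge5$ (Theorem~\ref{thm:upper}). In the low-degree model, the value four cannot be lowered (Table~\ref{tab}).
\item Matching Computational Rates: We give upper bounds and low-degree lower bounds that agree up to logarithms for all dimensions, H\"older exponents and sparsity levels. Sparsity reopens the gap in every dimension (Theorem~\ref{thm:lower} and Corollary~\ref{cor}).
\item Many Edge Labels: A dense block model with $k$ blocks and $L$ labels of probability $O(1/L)$ can be estimated consistently in polynomial time down to the information threshold $k^2L=o(n^2)$ (Theorems~\ref{thm:finite} and~\ref{thm:finitelower}).
\item Scalar Weights: Under the smoothness assumption of \cite{DO} alone, we improve their Wasserstein exponent for every $\alpha$. For jointly Lipschitz densities, their exponent $4/7$ can be improved statistically, but it is exactly the low-degree limit (Theorem~\ref{thm:density}).
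\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{l|cccc}
 & $d=1,2$ & $d=3$ & $d=4$ & $d\ge5$\\ \hline
Minimax & $n^{-1/2}$ & $n^{-2/5}$ & $n^{-1/3}$ & $n^{-2/(d+2)}$\\
Polynomial time and low-degree limit & $n^{-1/3}$ & $n^{-1/3}$ & $n^{-1/3}$ & $n^{-2/(d+2)}$
\end{tabular}
\caption{Wasserstein rates for dense Lipschitz decorated graphons, up to logarithms.}
\label{tab}
\end{table}

Section~\ref{sec:background} sets out the model. Sections~\ref{sec:finite} and~\ref{sec:compact} treat finite and continuous decorations, and Section~\ref{sec:discussion} discusses limitations. All proofs are in the Appendices.

\section{Background: Decorated Graphons and Efficient Estimators}
\label{sec:background}

A decorated graphon on a compact space $\K$ is a symmetric measurable map $W:[0,1]^2\to\mathcal P(\K)$. Draw $\xi_1,\dots,\xi_n$ independently from $U[0,1]$ and write $W_{ij}=W(\xi_i,\xi_j)$. Given $\xi$, independently for $i<j$, we observe
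\[
A_{ij}=A_{ji}\sim\rho\,W_{ij}+(1-\rho)\,\delta_{\varnothing},
\]
where $\varnothing\notin\K$ marks a pair on which nothing is recorded and $\rho\in[1/n,1]$ is known. The case $\rho=1$ is the dense model of \cite{DO}. Smaller $\rho$ gives a percolated graph of average degree about $n\rho$.

\subsection{Estimation Objectives: Statistical vs.\ Computational}

For $\K=[0,1]^d$ with the supremum norm, let $\Wd_q$ be the Wasserstein distance of order $q$. The risk of an estimator $\hat W=(\hat W_{ij})$ is
\[
\risk(\hat W,W)=\Big\{\tbinom n2^{-1}\sum_{i<j}\E\,\Wd_1^2(\hat W_{ij},W_{ij})\Big\}^{1/2}.
\]
In lower bounds, $\hat W_{ij}$ may be a signed measure of total mass one. We then define $\Wd_1(\mu,\mu')$ as the supremum of $\int f\,\mathrm d(\mu-\mu')$ over $1$-Lipschitz $f$.

\begin{definition}
An estimator has \emph{degree $D$} if each of its entries is a sum of measurable functions, each depending on at most $D$ entries of $A$.
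\end{definition}

For finite $\K$, these are the polynomials of degree at most $D$ in the label indicators. Failure at polylogarithmic degree is a standard form of evidence against polynomial-time algorithms \cite{Ho,SW,LG}. It is not a proof that none exists, and our hardness claims are made in this model only.

\section{Efficient Inference of Finitely Decorated Graphons}
\label{sec:finite}

Let $\K=[L]$. Identify $W(x,y)$ with a probability vector $\theta(x,y)$, and put $\theta_{ij}=\theta(\xi_i,\xi_j)$. Let $p\le1$ be an upper bound on all label probabilities, and let
\[
\omega_k=\sup\big\{\|\theta(x,y)-\theta(x',y)\|_2:\ \lceil kx\rceil=\lceil kx'\rceil,\ y\in[0,1]\big\}.
\]
As in \cite{DO}, a $k$-block model has equal blocks, so that $\omega_k=0$.

\subsection{Construction of the Estimator}

Let $Y_{ij}\in\mathbb R^L$ be $\rho^{-1}$ times the one-hot encoding of $A_{ij}$, with $Y_{ij}=0$ if $A_{ij}=\varnothing$. Take disjoint lists $I,J,H$ of $m=\lfloor n/3\rfloor$ nodes each. For distinct $i,u\in I$, set
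\[
\hat G_{iu}=\sum_{h\in H}\ip{Y_{ih}}{Y_{uh}},\qquad \hat G_{ii}=0 .
\]
Up to scaling, this counts the nodes of $H$ joined to $i$ and $u$ by the same label. Let $\hat S_I$ maximize $\ip{S}{\hat G}$ over
\[
\mathcal S_k=\big\{S\in\mathbb R^{m\times m}:\ S\succeq0,\ S_{iu}\ge0,\ S\mathbf 1=\mathbf 1,\ S_{ii}=2k/m\big\},
\]
and obtain $\hat S_J$ in the same way from $J\times H$. The estimator on $I\times J$ is
\begin{equation}\label{eq:est}
\hat\theta_{ij}=\sum_{u\in I}\sum_{v\in J}(\hat S_I)_{iu}\,Y_{uv}\,(\hat S_J)_{vj}.
\end{equation}
To estimate a given pair $(i,j)$, draw the lists uniformly subject to $i\in I$ and $j\in J$. Solving the programs to additive accuracy $L^{-1/2}$ affects only constants below, so the total time is polynomial in $n$ and $L$.

The set $\mathcal S_k$ is a fixed-diagonal version of the Peng--Wei relaxation of $k$-means \cite{PW}. We use its solution directly as a smoother, in the spirit of \cite{MVW,ZLZ}, so no separation between blocks is needed.

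\subsection{Properties of the Estimator}

\begin{theorem}\label{thm:finite}
If $1\le k\le n/(100\log n)$, then for every pair $i\ne j$ and a universal constant $C$,
\[
\E\|\hat\theta_{ij}-\theta_{ij}\|_2^2\le C\left(\omega_k^2+\frac{k^2}{n^2\rho}+\frac{(k\wedge\sqrt{n\log n})\sqrt p}{n\rho}\right).
\]
\end{theorem}

The three terms are the approximation error, the variance given the blocks, and the cost of finding the blocks. The next result shows that the last two have the right order when $p\asymp1/L$; recall that $\|\cdot\|_1^2\le L\|\cdot\|_2^2$.

\begin{theorem}\label{thm:finitelower}
Let $k\le n$ and $L$ be even, and consider $k$-block models with $p=2/L$. For a universal $c>0$, the worst-case value of $\E\|\hat\theta_{12}-\theta_{12}\|_1^2$ is at least
\[
c\Big(1\wedge\frac{k^2L}{n^2\rho}\Big)\ \text{ for every estimator},\qquad
c\Big(1\wedge\frac{(k\wedge\sqrt n)\sqrt L}{D^{32}\,n\rho}\Big)\ \text{ for every estimator of degree }D\ge1.
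\]
\end{theorem}

Take $\rho=1$ and $x=k^2L/n^2\le1$. No estimator has total variation error of smaller order than $x^{1/2}$, and ours has error $O(x^{1/4})$. Efficient estimation is slower, but it becomes consistent at the same threshold. This includes $L\gg n$, where a typical pair of nodes has $\hat G_{iu}=0$.

\section{Efficient Inference of Compactly Decorated Graphs}
\label{sec:compact}

Now let $\K=[0,1]^d$, as for a weighted multiplex network with $d$ layers. Fix $\alpha\in(0,1]$ and $q\in\{1,2\}$.

\begin{assumption}\label{as:holder}
$\Wd_q\big(W(x,y),W(x',y')\big)\le M(|x-x'|+|y-y'|)^\alpha$ for all $x,y,x',y'$.
\end{assumption}

\begin{assumption}\label{as:dom}
$W(x,y)\le B\nu$ as measures for all $x,y$, where $\nu$ is a known probability measure.
\end{assumption}

Write $\mathcal H_q$ for the class satisfying both, so that $\mathcal H_2\subset\mathcal H_1$. With $q=d=1$, Assumption~\ref{as:holder} is the smoothness condition of \cite{DO}. Assumption~\ref{as:dom} allows atoms: the choice $\nu=(\frac12\delta_0+\frac12\mathrm{Leb})^{\otimes d}$ lets an edge be absent from any subset of layers. The densities need not be smooth or bounded below. From here on, constants may depend on $d,\alpha,M,B$, and $n$ is sufficiently large.

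\subsection{Estimation Strategy: Multiscale Rounding}

We discretize at all dyadic scales. Let $\mathcal G_t=\{0,2^{-t},\dots,1\}^d$, and for $g\in\mathcal G_t$ put
\[
\phi_{t,g}(u)=\prod_{a=1}^d\big(1-2^t|u_a-g_a|\big)_+,\qquad \Phi_t\mu=\Big(\int\phi_{t,g}\,\mathrm d\mu\Big)_{g\in\mathcal G_t}.
\]
At level $t$, round each observed decoration $u$ to $g$ with probability $\phi_{t,g}(u)$. Unlike hard binning, this is Lipschitz in Wasserstein distance. Then replace $g$ by a uniformly chosen one of
\[
n_g=1+\big\lfloor2^{td}\nu(\phi_{t,g}>0)\big\rfloor
\]
copies of $g$. The result is a finitely decorated graph with $L_t\le2^{d+1}2^{td}$ labels, each of probability at most $B2^{-td}$.

\subsection{Constructing the Estimator}

For $t=0,\dots,T$, apply \eqref{eq:est} with $k_t$ blocks and sum over the copies of each grid point. This gives an estimate $\hat v_{t,ij}$ of $\Phi_tW_{ij}$. Combine the levels by the linear program
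\begin{equation}\label{eq:lp}
\hat W_{ij}\in\operatorname*{argmin}_{\mu\in\mathcal P(\mathcal G_T)}\ \sum_{t=0}^T2^{-t}\|\Phi_t\mu-\hat v_{t,ij}\|_1 .
\end{equation}
The values of $T$ and $k_t$ are given in Appendix~\ref{app:upper}. They satisfy $2^{Td}=O(n^2)$, so, given the integers $n_g$, the running time is a polynomial in $n$ whose degree does not depend on $d$ or $\alpha$.

\subsection{Properties of the Estimator}

Define
\[
\ds=(n^2\rho)^{-\frac{\alpha}{2+\alpha(d\vee2)}},\qquad
\dc=(n\rho)^{-\frac{2\alpha}{2+\alpha(d\vee4)}}\wedge(n\rho^2)^{-\frac1{d\vee4}},\qquad
\delta_n=\ds\vee\dc .
\]
Up to a logarithm at $d=2$, $\ds$ is the known rate for a conditional distribution with $n^2\rho$ observations and two observed covariates \cite{PMK}.

\begin{theorem}\label{thm:upper}
The polynomial-time estimator \eqref{eq:lp} satisfies the following bounds.
\begin{enumerate}
\item[(i)] On $\mathcal H_2$, $\risk(\hat W,W)\le C\delta_n(\log n)^{5/4}$. If $\rho=1$ and $d\ge5$, then
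\[
\risk(\hat W,W)\le Cn^{-2\alpha/(2+\alpha d)}.
\]
\item[(ii)] On $\mathcal H_1$, if $\rho=1$ and $d\ge4+2/\alpha$, then $\risk(\hat W,W)\le Cn^{-2\alpha/(2+\alpha d)}\log n$.
\item[(iii)] If $\rho=d=1$, then under Assumption~\ref{as:holder} alone with $q=1$, and with all $n_g$ set to $1$,
\[
\risk(\hat W,W)\le C\big(n^{-\alpha/(2\alpha+1)}\vee n^{-2\alpha/(2\alpha+3)}\big)\log n .
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:lower}
Suppose that $B\nu\ge\frac32\mathrm{Leb}$.
\begin{enumerate}
\item[(i)] Every estimator of degree $D\ge1$ satisfies $\sup_{\mathcal H_2}\risk(\hat W,W)\ge cD^{-16}\delta_n$.
\item[(ii)] Without computational constraints,
\[
c\,\ds\le\inf_{\hat W}\sup_{\mathcal H_2}\risk(\hat W,W)\le C\big(\ds+(n\rho)^{-1/2}\big)(\log n)^{3/2},
\]
and the lower bound holds even if $\xi$ is revealed.
\end{enumerate}
\end{theorem}

Part (ii) of Theorem~\ref{thm:lower} follows from standard arguments and serves as the benchmark. Say that \emph{there is a gap} if the worst-case risk on $\mathcal H_2$ of every estimator of degree $n^{o(1)}$ exceeds the minimax risk by a positive power of $n$.

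\begin{corollary}\label{cor}
Suppose that $B\nu\ge\frac32\mathrm{Leb}$. For $\rho=1$, there is a gap if $d\le2$ and $\alpha>1/3$, or if $d=3$ and $\alpha>2/5$. In all other dense cases, including every $d\ge4$, the minimax rate is attained in polynomial time up to logarithms. For $\rho=n^{-a}$ with $0<a<1$ and $\alpha\ge1/2$, there is a gap in every dimension.
\end{corollary}

The dimension four can be read off Section~\ref{sec:finite}. At spatial scale $r$ there are $L\asymp r^{-d}$ labels, and a total variation error there costs $r$ times as much in $\Wd_1$. The efficient error $x^{1/4}$ therefore contributes a multiple of $r^{1-d/4}$. For $d<4$ the coarsest scale dominates, and there the problem is essentially binary. For $d>4$ the finest useful scale dominates. At that scale $x\asymp1$, so $x^{1/4}$ and $x^{1/2}$ agree.

The exponents in Theorem~\ref{thm:upper}(iii) exceed $2\alpha/(4\alpha+3)$ for every $\alpha$, and match Theorem~\ref{thm:lower}(i) for $\alpha\ge1/2$. For densities, \cite{DO} state the squared $L_2$ rate $n^{-4/7}$ at $\alpha=1$. On the jointly Lipschitz class, this turns out to be the computational rate.

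\begin{theorem}\label{thm:density}
Let $\rho=d=1$, and let $W(x,y)$ have a density $\mu(x,y,u)$ that is $M$-Lipschitz in each variable. The worst-case value of $\E\|\hat\mu_{12}-\mu(\xi_1,\xi_2,\cdot)\|_{L_2}^2$ is at most $Cn^{-4/7}$ for a polynomial-time estimator, at least $cD^{-32}n^{-4/7}$ for every estimator of degree $D\ge1$, and at most $Cn^{-4/5}\log n$ for an exhaustive-search estimator.
\end{theorem}

\section{Discussion}
\label{sec:discussion}

For dense graphons in $\mathcal H_2$ with at least four continuous measurements per edge, neither the hidden positions nor the restriction to polynomial time changes the optimal exponent. In lower dimension and in sparse graphs, we have determined the price of efficiency within the low-degree model.

Some questions remain. First, apart from Theorem~\ref{thm:upper}(iii), the Wasserstein bounds use Assumption~\ref{as:dom}, which excludes laws with moving singular supports. Second, on the larger class $\mathcal H_1$ we do not know whether there is a gap for $4\le d<4+2/\alpha$. Third, the tuning uses $\alpha$, and we have not studied numerical performance. Finally, our estimator is not itself a low-degree polynomial, and a reduction from a standard hard problem would give independent evidence for the lower bounds.

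\begin{thebibliography}{99}\small
\bibitem{ADW} R. Abraham, J.-F. Delmas and J. Weibel. Probability-graphons: limits of large dense weighted graphs. arXiv:2312.15935.
\bibitem{BCJ} C. B\'en\'ezet, Z. Cheng and S. Jaimungal. Learning conditional distributions on continuous spaces. arXiv:2406.09375.
\bibitem{Br} D. Brillinger. The calculation of cumulants via conditioning. \emph{Ann. Inst. Statist. Math.}, 1969.
\bibitem{Ch} S. Chatterjee. Matrix estimation by universal singular value thresholding. \emph{Ann. Statist.}, 2015.
\bibitem{DNS} C. Dufour, U. Naepels and L. V. Santoro. Network learning with semi-relaxed Gromov--Wasserstein. arXiv:2606.02223.
\bibitem{DO} C. Dufour and S. C. Olhede. Graphon estimation beyond binary edges: inference for decorated graphs with applications to multiplex and weighted networks. arXiv:2408.12339.
\bibitem{DO2} C. Dufour and S. C. Olhede. Decorated graphons for temporal network estimation. arXiv:2607.23145.
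\bibitem{EGV} B. Even, C. Giraud and N. Verzelen. Computational lower bounds in latent models: clustering, sparse-clustering, biclustering. arXiv:2506.13647.
\bibitem{GLZ} C. Gao, Y. Lu and H. H. Zhou. Rate-optimal graphon estimation. \emph{Ann. Statist.}, 2015.
\bibitem{GV} O. Gu\'edon and R. Vershynin. Community detection in sparse networks via Grothendieck's inequality. \emph{Probab. Theory Related Fields}, 2016.
\bibitem{Ho} S. Hopkins. \emph{Statistical Inference and the Sum of Squares Method}. PhD thesis, Cornell, 2018.
\bibitem{KTV} O. Klopp, A. B. Tsybakov and N. Verzelen. Oracle inequalities for network models and sparse graphon estimation. \emph{Ann. Statist.}, 2017.
\bibitem{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{LL} J. Lei and K. Z. Lin. Bias-adjusted spectral clustering in multi-layer stochastic block models. \emph{J. Amer. Statist. Assoc.}, 2023.
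\bibitem{LZZ} J. Lei, A. R. Zhang and Z. Zhu. Computational and statistical thresholds in multi-layer stochastic block models. \emph{Ann. Statist.}, 2024.
\bibitem{LS} L. Lov\'asz and B. Szegedy. Limits of compact decorated graphs. arXiv:1010.5155.
\bibitem{LG} Y. Luo and C. Gao. Computational lower bounds for graphon estimation via low-degree polynomials. \emph{Ann. Statist.}, 2024.
\bibitem{MVW} D. Mixon, S. Villar and R. Ward. Clustering subgaussian mixtures by semidefinite programming. \emph{Inf. Inference}, 2017.
\bibitem{PMK} S. Park, K.-S. Moon and H. Kim. Minimax rates for conditional generative learning under Wasserstein loss. arXiv:2610.35490.
\bibitem{PW} J. Peng and Y. Wei. Approximating $K$-means-type clustering via semidefinite programming. \emph{SIAM J. Optim.}, 2007.
\bibitem{SW} T. Schramm and A. S. Wein. Computational barriers to estimation from low-degree polynomials. \emph{Ann. Statist.}, 2022.
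\bibitem{WB} J. Weed and F. Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. \emph{Bernoulli}, 2019.
\bibitem{Xu} J. Xu. Rates of convergence of spectral methods for graphon estimation. \emph{ICML}, 2018.
\bibitem{XML} J. Xu, L. Massouli\'e and M. Lelarge. Edge label inference in generalized stochastic block models: from spectral theory to impossibility results. \emph{COLT}, 2014.
\bibitem{ZLZ} Y. Zhang, E. Levina and J. Zhu. Estimating network edge probabilities by neighbourhood smoothing. \emph{Biometrika}, 2017.
\end{thebibliography}

\appendix

\section{Proofs of the Upper Bounds: Finitely Decorated Case}

\subsection{Notation}

Norms without a subscript are Euclidean or Frobenius. Let $\Theta$ and $E$ be the $m\times mL$ matrices with rows $\Theta_i=(\theta_{ih})_{h\in H}$ and $E_i=(Y_{ih}-\theta_{ih})_{h\in H}$, $i\in I$. Put $\sigma=p/\rho$ and $\tilde k=k\wedge\sqrt{m\log m}$. Given $\xi$, the $E_i$ are independent and centered. Since $\E[Y_{ih}Y_{ih}^\top\mid\xi]=\operatorname{diag}(\theta_{ih})/\rho$,
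\begin{equation}\label{eq:moments}
\operatorname{cov}(E_i\mid\xi)\preceq\sigma\Id,\qquad \E[\|E_i\|^2\mid\xi]\le m/\rho,\qquad \|\Theta_i\|^2\le mp .
\end{equation}
A positive semidefinite stochastic matrix $S$ satisfies $0\preceq S\preceq\Id$. Hence $\|S\|^2\le\operatorname{tr}S$, which equals $2k$ on $\mathcal S_k$, and for any matrix $V$ with rows $V_i$,
\begin{equation}\label{eq:dirichlet}
\|(\Id-S)V\|^2\le\ip{\Id-S}{VV^\top}=\tfrac12\sum_{i,u}S_{iu}\|V_i-V_u\|^2 .
\end{equation}
Write $\bias(S)=\ip{\Id-S}{\Theta\Theta^\top}$, and note that $\bias(S)\le m^2p$.

\subsection{Oracle Inequalities}

Following Gu\'edon and Vershynin \cite{GV}, we control the noise in the norm $\|N\|_{\infty\to1}=\max_{a,b\in\{\pm1\}^m}a^\top Nb$. Only second moments are needed, which is why rare labels cost no logarithm.

\begin{lemma}\label{lem:chaos}
Let $N$ be $EE^\top$ with its diagonal set to zero. Then $\E[\|N\|_{\infty\to1}\mid\xi]\le20m^2\sqrt p/\rho$.
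\end{lemma}

\begin{proof}
Condition on $\xi$, and let $\varepsilon_i$ be independent random signs. For $U\subset I$ and a fixed bounded set $\mathcal V$, centering, symmetrization and the contraction principle \cite{LT} give
\begin{equation}\label{eq:contraction}
\E\sup_{v\in\mathcal V}\sum_{i\in U}|\ip{E_i}{v}|\le m\sqrt\sigma\sup_{v\in\mathcal V}\|v\|+2\,\E\sup_{v\in\mathcal V}\Big\langle\sum_{i\in U}\varepsilon_iE_i,v\Big\rangle .
\end{equation}
The matrix $N$ is four times the average, over all $U\subset I$, of its restriction $N^U$ to $U\times U^c$. Fix $U$ and put $v_b=\sum_{u\notin U}b_uE_u$. Applying \eqref{eq:contraction} to $U^c$ and the unit ball gives
\[
\E\max_b\|v_b\|=\E\sup_{\|v\|\le1}\sum_{u\notin U}|\ip{E_u}{v}|\le m\sqrt\sigma+2m/\sqrt\rho\le3m/\sqrt\rho .
\]
Now $\|N^U\|_{\infty\to1}=\max_b\sum_{i\in U}|\ip{E_i}{v_b}|$. Apply \eqref{eq:contraction} with $\mathcal V=\{v_b\}$, conditionally on the rows outside $U$:
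\[
\E\|N^U\|_{\infty\to1}\le3m^2\sqrt{\sigma/\rho}+2\sum_{u\notin U}\E\Big|\Big\langle\sum_{i\in U}\varepsilon_iE_i,E_u\Big\rangle\Big| .
\]
By \eqref{eq:moments}, each summand is at most $(m\sigma\cdot m/\rho)^{1/2}$. The total is at most $5m^2\sqrt{\sigma/\rho}=5m^2\sqrt p/\rho$.
\end{proof}

\begin{lemma}\label{lem:oracle}
Under the conditions of Theorem~\ref{thm:finite}, $\E\,\bias(\hat S_I)\le C(m^2\omega_k^2+m\tilde k\sqrt p/\rho)$.
\end{lemma}

\begin{proof}
Partition $I$ into $k$ classes according to $\lceil k\xi_i\rceil$. By Chernoff's bound, all classes have at least $m/(2k)$ elements except with probability $ke^{-m/(8k)}\le1/m$. The exceptional event contributes at most $mp$, so fix $\xi$ outside it.

Let $\Pi$ be the projection that averages within classes. Its diagonal entries are at most $2k/m\le1$. On each class, take the convex combination of $\Pi$ and $\Id$ that has diagonal $2k/m$. This defines $S^*\in\mathcal S_k$. By \eqref{eq:dirichlet}, both $\bias(\Pi)$ and $\bias(S^*)$ are at most $m^2\omega_k^2$. The matrix $\Delta=\hat S_I-S^*$ has zero diagonal and $\ip{\Delta}{\hat G}\ge0$. Therefore
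\begin{equation}\label{eq:basic}
\bias(\hat S_I)-\bias(S^*)\le\ip{\Delta}{\hat G-\Theta\Theta^\top}=2\ip{\Delta\Theta}{E}+\ip{\Delta}{N}.
\end{equation}

\emph{The bound with $k$.} Grothendieck's inequality gives $|\ip SN|\le2(2k/m)\|N\|_{\infty\to1}$ on $\mathcal S_k$. Thus $\E\ip\Delta N\le Cmk\sqrt p/\rho$ by Lemma~\ref{lem:chaos}.

Let $P$ be the projection onto the row space of $\Pi\Theta$, which has dimension at most $k$. Let $R=\Theta(\Id-P)=(\Id-\Pi)\Theta(\Id-P)$, so that $\|R\|\le m\omega_k$. Then
\[
\ip{\Delta\Theta}{E}=\ip{\Delta\Theta}{EP}+\ip{\Delta}{ER^\top}
\le\big(\bias(\hat S_I)^{1/2}+m\omega_k\big)\|EP\|+\sqrt{8k}\,\|ER^\top\| .
\]
By \eqref{eq:moments}, $\E\|EP\|^2\le mk\sigma$ and $\E\|ER^\top\|^2\le m\sigma\|R\|^2$. Hence
\[
2\,\E\ip{\Delta\Theta}{E}\le\tfrac12\E\,\bias(\hat S_I)+Cm^2\omega_k^2+Cmk\sigma .
\]
Since $\sigma\le\sqrt p/\rho$, inserting these bounds in \eqref{eq:basic} proves the claim with $k$ in place of $\tilde k$.

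\emph{The bound with $\sqrt{m\log m}$.} If $m\rho^2p<\log m$, the trivial bound $m^2p$ is at most $m\sqrt{mp\log m}/\rho$. Otherwise, for $i\ne u$, $\rho^2\hat G_{iu}$ is a sum of $m$ independent Bernoulli variables with means $\rho^2\ip{\theta_{ih}}{\theta_{uh}}\le\rho^2p$. Bernstein's inequality gives
\[
\E\max_{i\ne u}|\hat G_{iu}-\ip{\Theta_i}{\Theta_u}|\le C\sqrt{mp\log m}/\rho .
\]
Use this in the middle expression of \eqref{eq:basic}, together with $\sum_{i,u}|\Delta_{iu}|\le2m$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}

By exchangeability it suffices to bound the average error over $I\times J$. On that block, label by label,
\[
\hat\theta-\theta=\hat S_I(Y-\theta)\hat S_J+(\hat S_I-\Id)\theta\hat S_J+\theta(\hat S_J-\Id).
\]
Given $\xi$, the observations on $I\times J$ are independent of both smoothers. The first term therefore has expected squared norm at most $\E\|\hat S_I\|^2\|\hat S_J\|^2/\rho\le4k^2/\rho$. Since $\hat S_J$ is a contraction, it remains by symmetry to bound $\E\|(\Id-\hat S_I)\theta\|^2$.

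Put $\Lambda_{iu}=m\int_0^1\|\theta(\xi_i,y)-\theta(\xi_u,y)\|^2\,\mathrm dy$ and $Z_{iu}=(\Lambda_{iu}-2\|\Theta_i-\Theta_u\|^2)_+$. The positions in $J$ are independent of $\hat S_I$ and the positions in $I$. Hence, by \eqref{eq:dirichlet},
\[
\E\|(\Id-\hat S_I)\theta\|^2\le\tfrac12\E\sum_{i,u}(\hat S_I)_{iu}\Lambda_{iu}\le2\,\E\,\bias(\hat S_I)+\tfrac12\E\sum_{i,u}(\hat S_I)_{iu}Z_{iu}.
\]
Given the positions in $I$, $\|\Theta_i-\Theta_u\|^2$ is a sum of independent variables in $[0,2p]$ with total mean $\Lambda_{iu}$. It falls below $\Lambda_{iu}/2$ with probability at most $e^{-\Lambda_{iu}/(16p)}$. As $Z_{iu}\le\Lambda_{iu}$, we get $\pr(Z_{iu}>z)\le e^{-z/(16p)}$. The entries of $\hat S_I$ are at most $2k/m$ and sum to $m$. Thus the last expectation is at most
\[
\min\Big\{\frac{2k}m\sum_{i,u}\E Z_{iu},\ m\,\E\max_{i,u}Z_{iu}\Big\}\le Cmp\,(k\wedge\log m)\le Cm\tilde k\sqrt p/\rho .
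\]
Apply Lemma~\ref{lem:oracle} and divide by $m^2$. \qed

\subsection{Auxiliary Result: Exhaustive Search}

\begin{lemma}\label{lem:ls}
For $k\le n$, some estimator satisfies $\E\|\hat\theta_{ij}-\theta_{ij}\|^2\le C\omega_k^2+C\sigma(k^2L+n)n^{-2}\log n$.
\end{lemma}

\begin{proof}
This is the least-squares argument of \cite{GLZ,KTV}. Let $\mathcal F$ consist of the arrays on $I\times J$ with values in $\{0,p/n,\dots,p\}^L$ that are block constant for some partitions of $I$ and $J$ into at most $k$ parts. Then $\log|\mathcal F|\le C(k^2L+n)\log n$, and some $f\in\mathcal F$ has $\|f-\theta\|^2\le Cm^2(\omega_k^2+Lp^2/n^2)$.

Given $\xi$, $\ip{Y-\theta}{f-\theta}$ is a sum of independent centered terms bounded by $2\sigma$, with variance at most $\sigma\|f-\theta\|^2$. By Bernstein's inequality, with probability at least $1-2e^{-z}$ its absolute value is at most $\frac14\|f-\theta\|^2+C\sigma(\log|\mathcal F|+z)$ for all $f\in\mathcal F$. On that event, the minimizer $\hat f$ of $\|Y-f\|^2$ satisfies
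\[
\|\hat f-\theta\|^2\le3\min_{f\in\mathcal F}\|f-\theta\|^2+C\sigma(\log|\mathcal F|+z).
\]
Integrate in $z$ and use exchangeability.
\end{proof}

\section{Lower Bounds for a Sign Model}
\label{app:sign}

All our lower bounds reduce to the following experiment, with parameters $k,L\ge1$ and $0<\epsilon\le1/2$. Let $z(x)=\lceil kx\rceil\vee1$, and let $s(x)$ be either $\sin(2\pi kx)$ or its sign. In both cases $s(\xi_i)$ is symmetric, is independent of $z(\xi_i)$, and has second moment at least $1/2$. Let $\zeta^l_{ab}=\zeta^l_{ba}$ be independent uniform signs for $l\in[L]$ and $1\le a\le b\le k$, and put
\[
\chi_l(x,y)=s(x)\,s(y)\,\zeta^l_{z(x)z(y)} .
\]

Each pair $e=\{i,j\}$ is independently present with probability $\rho$. A present pair receives a uniform color $\ell(e)\in[L]$ and an auxiliary variable that determines an amplitude $a_e\in[0,1]$. These data form the \emph{design}, which is observed and independent of $(\xi,\zeta)$. Each present pair also carries a conditionally independent bit with mean $(1+\epsilon a_e\chi_e)/2$, where $\chi_e=\chi_{\ell(e)}(\xi_i,\xi_j)$. The targets are $\tau_l=\chi_l(\xi_1,\xi_2)$, and the loss is $\eta=L^{-1}\sum_l|\hat\tau_l-\tau_l|$.

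\begin{proposition}\label{prop:sign}
There is a universal $c_0>0$ such that $\E\eta^2\ge1/81$ in each of the following cases:
\begin{enumerate}
\item[(a)] $k\le n$ and $n^2\rho\epsilon^2\le c_0k^2L$, for any estimator, even one that is given $\xi$;
\item[(b)] $\epsilon^2\le c_0$ and $n\rho\epsilon^2\le c_0D^{-32}(k\wedge\sqrt n)\sqrt L$, for any estimator of degree $D\ge1$.
\end{enumerate}
\end{proposition}

For (b) we use the following result of Schramm and Wein \cite{SW}, restated in \cite[Proposition~1]{LG}. Suppose that, given a random vector $X\in[t_0,t_1]^N$ with $0<t_0\le t_1<1$ and a bounded target $\tau$, we observe independent bits with means $X_e$. Then every polynomial $g$ of degree at most $D$ in the bits satisfies
\begin{equation}\label{eq:sw}
(\E\,g\tau)^2\le\E g^2\sum_{F\subset[N],\,|F|\le D}\frac{\kappa\big(\tau,(X_e)_{e\in F}\big)^2}{\{t_0(1-t_1)\}^{|F|}},
\end{equation}
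where $\kappa$ denotes the joint cumulant.

Fix $l$, a set $F$ of pairs and a coloring $\ell:F\to[L]$. Let $F^+$ be the multigraph obtained by adding an edge $\{1,2\}$ of color $l$. Let it have $\nV$ vertices and $\nE=|F|+1$ edges. Write $\kappa_{F,\ell}=\kappa((\chi_e)_{e\in F^+})$ and $\bar k=k\wedge\sqrt n$.

\begin{lemma}\label{lem:cumulant}
The cumulant $\kappa_{F,\ell}$ vanishes unless every vertex of $F^+$ has even degree and every color occurs an even number of times. In that case $\nE$ is even, $\nV\le\nE$, and
\[
|\kappa_{F,\ell}|\le\nE^{6\nE}\,\bar k^{\,\nE/2+1-\nV}.
\]
\end{lemma}

\begin{proof}
Negating one $s(\xi_i)$, or all the signs of one color, preserves the joint law. Multilinearity of cumulants then gives the parity conditions. All degrees are thus at least two, so $\nV\le\nE$.

As in \cite{EGV}, we condition on the latent variables. The law of total cumulance \cite{Br} gives
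\[
\kappa_{F,\ell}=\sum_{\pi}\kappa\big((U_P)_{P\in\pi}\big),\qquad U_P=\kappa\big((\chi_e)_{e\in P}\mid\xi\big),
\]
where $\pi$ ranges over the at most $\nE^{\nE}$ partitions of the edges. A cumulant of $b$ variables is a combination of products of moments whose coefficients have total absolute value at most $b^{2b}$. The variable $U_P$ vanishes unless $|P|\ge2$ and all edges of $P$ involve the same sign variable. Hence $|U_P|\le|P|^{2|P|}\mathbf 1_{\mathcal E_P}$, where $\mathcal E_P$ is the event that all edges of $P$ have the same unordered pair of types $z(\xi_i)$.

Also, $U_P$ depends only on the positions of the vertices of $P$. By independence, $\pi$ contributes only if the vertex sets of its parts form a connected hypergraph. For such a $\pi$, the outer cumulant is at most $\nE^{4\nE}$ times the maximum, over partitions of $\pi$ into subfamilies $\pi_1,\pi_2,\dots$, of
\begin{equation}\label{eq:product}
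\prod_j\pr\Big(\bigcap_{P\in\pi_j}\mathcal E_P\Big).
\end{equation}

On $\mathcal E_P$, the edges of $P$ can be oriented so that all heads share a type and all tails share a type. Take a union bound over the $2^{\nE}$ orientations, and fix one. A system of equalities between independent uniform types holds with probability $k^{-\mathrm{rk}}$, where $\mathrm{rk}$ is the number of edges in a spanning forest of the equalities. This rank is subadditive. The orientation therefore contributes at most $k^{-(\nV-u)}\le\bar k^{-(\nV-u)}$ to \eqref{eq:product}, where $u$ is the number of vertex classes after imposing all the equalities together.

Contracting these classes turns each $P\in\pi$ into a single edge or loop. The resulting graph is connected, with $u$ vertices and at most $|\pi|\le\nE/2$ edges. Thus $u\le\nE/2+1$. Multiplying the three counting factors gives $\nE^{5\nE}2^{\nE}\le\nE^{6\nE}$, as claimed.
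\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sign}]
(a) Condition on $\xi_1,\xi_2$ and on all signs except the one in $\tau_l$. The expected number of pairs with the same types as $\{1,2\}$ is at most $(1+n/k)^2\le4n^2/k^2$. Each has color $l$ with probability $\rho/L$, and then contributes at most $3\epsilon^2$ to the Kullback--Leibler divergence between the two values of the sign. The divergence is at most $12c_0\le1/2$, so the total variation distance is at most $1/2$. Le Cam's two-point bound gives $\E|\hat\tau_l-\tau_l|\ge\frac12\E|s(\xi_1)s(\xi_2)|\ge1/8$. Average over $l$.

(b) We may assume $\E\eta^2<\infty$. Given the design, $\hat\tau_l$ is a polynomial of degree at most $D$ in the bits. Apply \eqref{eq:sw} conditionally, with $t_0=1-t_1=1/4$, and then average over the design using Cauchy--Schwarz. This yields $(\E\,\hat\tau_l\tau_l)^2\le\Gamma\,\E\hat\tau_l^2$, where
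\[
\Gamma=\sum_{|F|\le D}\ \sum_{\ell:F\to[L]}\Big(\frac{4\rho\epsilon^2}{L}\Big)^{|F|}\kappa_{F,\ell}^2 .
\]

Fix $\nV\le\nE$. There are at most $n^{\nV-2}\nE^{2\nE}$ sets $F$ with these parameters. For each, pairing edges of equal color shows that at most $\nE^{\nE}L^{\nE/2-1}$ colorings have even multiplicities, because the color of the added edge is fixed. Since $\bar k^2\le n$, we have $n^{\nV-2}\bar k^{\nE+2-2\nV}\le(n/\bar k)^{\nE-2}$. Lemma~\ref{lem:cumulant} and summation over $\nV$ now give
\[
\Gamma\le\frac{4\rho\epsilon^2}{L}\sum_{\substack{2\le\nE\le D+1\\ \nE\text{ even}}}\nE^{16\nE}\Big(\frac{4n\rho\epsilon^2}{\bar k\sqrt L}\Big)^{\nE-2}.
\]
For $\nE\ge4$ we have $\nE^{16\nE}\le(2D)^{32(\nE-2)}$. If $c_0$ is small, the sum is therefore at most $2^{32}+1$, and $L\Gamma\le1/64$.

Finally, $|\tau_l|\le1$ implies $\eta\ge L^{-1}\sum_l\tau_l(\tau_l-\hat\tau_l)$ and $L^{-1}\sum_l\hat\tau_l^2\le L(1+\eta)^2$. Write $\bar\eta=(\E\eta^2)^{1/2}$. Since $\E\tau_l^2\ge1/4$,
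\[
\bar\eta\ge\tfrac14-\Big(\Gamma L^{-1}\sum_l\E\hat\tau_l^2\Big)^{1/2}\ge\tfrac14-\tfrac18(1+\bar\eta),
\]
so $\bar\eta\ge1/9$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finitelower}]
Use the sign model with $k/2$ types, $L/2$ colors, $a_e=1$ and the sign-valued choice of $s$. Up to a null set of positions, this is a $k$-block model. Its labels are the color--bit pairs, with probabilities $\theta^{(l,\pm)}=(1\pm\epsilon\chi_l)/L$. Given $\hat\theta_{12}$, put $\hat\tau_l=L(\hat\theta_{12}^{(l,+)}-\hat\theta_{12}^{(l,-)})/(2\epsilon)$. This preserves the degree, and $\|\hat\theta_{12}-\theta_{12}\|_1\ge\epsilon\eta$. Take the largest $\epsilon\le1/2$ allowed by (a) or (b), respectively.
\end{proof}

\section{Proofs of the Main Theorems: Compactly Decorated Case}

\subsection{Wasserstein Distance and Rounding}

The first lemma is a version of the usual dyadic bound for $\Wd_1$; see, for example, \cite{WB}.

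\begin{lemma}\label{lem:dyadic}
The solution of \eqref{eq:lp} satisfies
$\Wd_1(\hat W_{ij},W_{ij})\le2^{1-T}+4\sum_{t=0}^T2^{-t}\|\hat v_{t,ij}-\Phi_tW_{ij}\|_1$.
\end{lemma}

\begin{proof}
The spans of $\{\phi_{t,g}\}_g$ increase with $t$. For a $1$-Lipschitz $f$ with $f(0)=0$, let $f_t=\sum_gf(g)\phi_{t,g}$ and $f_{-1}=0$. Then $\|f-f_t\|_\infty\le2^{-t}$, and $f_t-f_{t-1}=\sum_g(f-f_{t-1})(g)\,\phi_{t,g}$ has coefficients bounded by $2^{1-t}$. Telescoping gives
\[
\Wd_1(\mu,\mu')\le2^{1-T}+2\sum_{t=0}^T2^{-t}\|\Phi_t\mu-\Phi_t\mu'\|_1 .
\]
By the nesting, the measure on $\mathcal G_T$ with weights $\Phi_TW_{ij}$ has the same image as $W_{ij}$ under every $\Phi_t$, $t\le T$. It is feasible in \eqref{eq:lp}, and the triangle inequality finishes the proof.
\end{proof}

\begin{lemma}\label{lem:omega}
On $\mathcal H_q$, the level-$t$ graphon has $\omega_k^2\le C2^{-td}(2^tk^{-\alpha})^q$. Under Assumption~\ref{as:holder} alone, it has $\omega_k^2\le C4^tk^{-2\alpha}$.
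\end{lemma}

\begin{proof}
Let $(V,V')$ be a coupling of two values $\mu,\mu'$ of $W$. Let $\mathcal E_g$ be the event that $\phi_{t,g}(V)+\phi_{t,g}(V')>0$. At most $2^{d+1}$ of these events occur together, and
\[
|(\Phi_t\mu-\Phi_t\mu')_g|\le d\,2^t\,\E\big[\|V-V'\|_\infty\mathbf 1_{\mathcal E_g}\big].
\]
Summing over $g$, the label distributions $\theta,\theta'$ satisfy $\|\theta-\theta'\|_1\le C2^t\Wd_1(\mu,\mu')$. This proves the second claim. It also proves the first for $q=1$, because $\|\theta-\theta'\|_\infty\le B2^{-td}$.

For $q=2$, Assumption~\ref{as:dom} gives $\pr(\mathcal E_g)\le2B2^{-td}n_g$. By Cauchy--Schwarz,
\[
\|\theta-\theta'\|_2^2=\sum_g\frac{(\Phi_t\mu-\Phi_t\mu')_g^2}{n_g}\le C2^{-td}4^t\sum_g\E\big[\|V-V'\|_\infty^2\mathbf 1_{\mathcal E_g}\big].
\]
Choose the coupling optimal for $\Wd_2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

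Let $\delta\le1$ be the claimed rate without logarithms, and take $T=\lceil\log_2(1/\delta)\rceil=O(\log n)$. Put $e_t^2=4^{-t}\E\|\hat v_{t,ij}-\Phi_tW_{ij}\|_1^2$. Lemma~\ref{lem:dyadic} and Minkowski's inequality give $\risk\le2\delta+4\sum_te_t$. On $\mathcal H_q$, Theorem~\ref{thm:finite}, Lemma~\ref{lem:omega} and $\|\cdot\|_1^2\le L_t\|\cdot\|_2^2$ yield
\begin{equation}\label{eq:level}
e_t^2\le C\Big\{4^{-t}(2^tk_t^{-\alpha})^q+\frac{2^{t(d-2)}k_t^2}{n^2\rho}+\frac{2^{t(d-4)/2}(k_t\wedge\sqrt{n\log n})}{n\rho}\Big\}.
\end{equation}

\emph{The general bound in (i).} Let $\delta=\delta_n$ and $k_t=\lceil\delta^{-1/\alpha}\rceil=O(n^{1/(1+\alpha)})$. The inequalities $\delta\ge\ds$ and $\delta\ge\dc$ are equivalent, respectively, to
\begin{equation}\label{eq:rates}
n^2\rho\,\delta^{d\vee2}\ge\delta^{-2/\alpha},\qquad n\rho\,\delta^{(d\vee4)/2}\ge\delta^{-1/\alpha}\wedge\sqrt n ,
\end{equation}
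with equality at $\ds$ and $\dc$. As $1\le2^t\le2/\delta$, \eqref{eq:level} gives $e_t^2\le C\delta^2\sqrt{\log n}$. Sum over $t$.

\emph{The dense bounds in (i) and (ii).} Here $n=\delta^{-1/\alpha-d/2}$. Write $b=T-t$ and take $k_t=\lceil\delta^{-1/\alpha}2^{\beta b}\rceil$ with $0<\beta<d/2$, so that $k_t=O(n^{1-c})$. Since $2^t\asymp2^{-b}/\delta$, \eqref{eq:level} becomes
\[
e_t^2\le C\delta^2\big\{2^{(2-q-q\alpha\beta)b}+2^{(2\beta+2-d)b}+2^{(\beta+2-d/2)b}\big\}.
\]
For $q=2$ and $d\ge5$, take $\beta=1/4$. All three exponents are negative, so $\sum_te_t\le C\delta$. For $q=1$ and $d\ge4+2/\alpha$, take $\beta=1/\alpha$. All three are nonpositive, so $\sum_te_t\le C\delta\log n$.

\emph{Part (iii).} Use $p=1$, $L_t=2^t+1$ and the second claim of Lemma~\ref{lem:omega}. Take $k_t=\lceil(4^tn)^{1/(2\alpha+1)}\rceil$, which is $O(n^{3/(2\alpha+3)})$ because $\delta\ge n^{-2\alpha/(2\alpha+3)}$. Then
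\[
e_t^2\le C\big(2^tk_t^{-2\alpha}+2^{-t}k_t/n\big)\le C\,2^{t(1-2\alpha)/(2\alpha+1)}\,n^{-2\alpha/(2\alpha+1)} .
\]
The right side is largest at $t=0$ if $\alpha\ge1/2$, and at $t=T$ otherwise. In both cases it is $O(\delta^2)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower} and Corollary~\ref{cor}}

\emph{The upper bound.} Repeat the preceding proof with $\delta=\ds$ and $k_t=\lceil\delta^{-1/\alpha}\rceil$, using Lemma~\ref{lem:ls} in place of Theorem~\ref{thm:finite}. Since $pL_t\le C$, this gives $e_t^2\le C\{\ds^2+(n\rho)^{-1}\}\log n$.

\emph{Embedding the sign model.} Divide $[0,1]^d$ into $L=r^{-d}$ cubes $Q_l$ of side $r$, where $1/r$ is an integer. Let $\psi_l(u)=\sin(2\pi u_1/r)\mathbf 1_{Q_l}(u)$. With $s(x)=\sin(2\pi kx)$, let $W(x,y)$ have density
\begin{equation}\label{eq:family}
1+\epsilon\sum_l\chi_l(x,y)\psi_l(u)\in[1/2,3/2].
\end{equation}
Assumption~\ref{as:dom} holds. Each cube has mass $1/L$ and splits into two halves according to the sign of $\psi_l$. Record a decoration by its cube, its position within its half-cube, and a bit indicating the half. The first two are uniform and independent of $(\xi,\zeta)$. Given them, the bit has mean $(1+\epsilon|\psi_l(u)|\chi_l)/2$. This is the experiment of Appendix~\ref{app:sign}.

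Consider two densities of the form \eqref{eq:family}, with coefficients $\chi_l$ and $\chi_l'$. Within $Q_l$, their primitives in $u_1$ differ by at most $\epsilon r|\chi_l-\chi_l'|/2$ and have slope at least $1/2$. Monotone rearrangement of $u_1$ therefore moves each point by at most $\epsilon r|\chi_l-\chi_l'|$. Each $\chi_l$ is bounded by one and is $2\pi k$-Lipschitz in each variable, because $s$ vanishes where $z$ jumps. As $\min(2,2\pi x)\le2\pi x^\alpha$, we have $W\in\mathcal H_2$ whenever $2\pi\epsilon rk^\alpha\le M$.

On each half of $Q_l$, let $f_l$ be the sign of $\psi_l$ times the distance to the boundary of that half, and set $f_l=0$ elsewhere. Every sum $\sum_l\pm f_l$ is $1$-Lipschitz. Moreover $\int f_l=0$, and $\int f_l\psi_l=c_dr/L$ for a constant $c_d>0$. Put $\hat\tau_l=L(c_d\epsilon r)^{-1}\int f_l\,\mathrm d\hat W_{12}$. This preserves the degree, and
\[
\Wd_1(\hat W_{12},W_{12})\ge c_d\,\epsilon r\,\eta .
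\]
The same argument applies to every pair. Whenever Proposition~\ref{prop:sign} applies, the worst-case risk is thus at least $c\epsilon r$.

\emph{Choice of parameters.} For $\delta\le1$ and $\gamma\le\min\{1/2,M/(4\pi)\}$, take $k=\lceil\delta^{-1/\alpha}\rceil$ and one of
\[
\text{coarse: }\ r=1,\ \epsilon=\gamma\delta;\qquad\qquad\text{fine: }\ r=1/\lceil1/\delta\rceil,\ \epsilon=\gamma .
\]
In both cases $W\in\mathcal H_2$ and $\epsilon r\ge\gamma\delta/2$.

For $\delta=\ds$, use the coarse choice if $d\le2$ and the fine one otherwise. Then $k\le n$ and $\epsilon^2/L\le\gamma^2\delta^{d\vee2}$. By the first equality case of \eqref{eq:rates}, condition (a) holds with $\gamma$ a small constant. This proves the lower bound in (ii).

For $\delta=\dc$, use the coarse choice if $d\le4$ and the fine one otherwise. Then $\epsilon^2/\sqrt L\le\gamma^2\delta^{(d\vee4)/2}$. By the second equality case of \eqref{eq:rates}, condition (b) holds with $\gamma=cD^{-16}$. Together with (ii), this proves (i).

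\emph{The corollary.} For $\rho=1$ we have $\ds\ge n^{-1/2}$, so the minimax rate is $\ds$ up to logarithms. If $d\ge4$, then $\dc\le\ds$. If $d\le3$, then $\dc=n^{-\alpha/(2\alpha+1)}\wedge n^{-1/4}$. This exceeds $\ds$ by a power of $n$ when $\alpha\{8-(d\vee2)\}>2$, and is at most $\ds$ otherwise. For $\rho=n^{-a}$ and $\alpha\ge1/2$, the first term in $\dc$ is the smaller one, and it exceeds both $\ds$ and $(n\rho)^{-1/2}$ by a power of $n$. \qed

\subsection{Proof of Theorem~\ref{thm:density}}

Use $L$ equal bins as labels, and let $\hat\mu_{12}$ be the histogram with weights $\hat\theta_{12}$. We may take $p\le(1+M)/L$, and $\omega_k^2\le M^2/(k^2L)$. The squared $L_2$ error is at most $M^2L^{-2}+L\|\hat\theta_{12}-\theta_{12}\|_2^2$. With $k=L$, Theorem~\ref{thm:finite} bounds its mean by $C(L^{-2}+L^3/n^2+L^{3/2}/n)$. Lemma~\ref{lem:ls} bounds it by $C\{L^{-2}+(L^3/n^2+1/n)\log n\}$. The choices $L=\lceil n^{2/7}\rceil$ and $L=\lceil n^{2/5}\rceil$ give the two upper bounds.

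For the lower bound, use \eqref{eq:family} with $k=L=1/r=\lceil n^{2/7}\rceil$, $\epsilon=\gamma/L$ and $\gamma=cD^{-16}$. The density is $2\pi\gamma$-Lipschitz in each variable. Condition (b) of Proposition~\ref{prop:sign} holds because $k\le\sqrt n$ and $n\le L^{7/2}$. With $\hat\tau_l=2L\epsilon^{-1}\int\psi_l\hat\mu_{12}$, Bessel's inequality shows that the squared error is at least $\epsilon^2\eta^2/2$. Its mean is therefore at least $cD^{-32}n^{-4/7}$. \qed

\end{document}
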